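\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\no}{\mathit{not}\;}
\newcommand{\ar}{\leftarrow}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\EC}{\mathit{EC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Top-down Splitting of Epistemic Logic Programs:\\
counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic Logic Programs (ELPs) are answer set programs whose rules can
query a collection of answer sets, called a \emph{world view}. Costantini
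and Formisano have proposed to build the world views of a split program
starting from its top part. Their main theorem states that the resulting
\emph{candidate world views} are exactly the world views under the K15
semantics of Kahl et al. We show that this statement is false in both
directions. We then revise the definition of candidate and give a short
proof of the corrected equivalence. The revised definition:
(i) characterizes the K15 world views for every epistemic splitting of every
finite ground program; (ii) still allows the top to be processed before the
bottom is known; (iii) acts on the bottom only by adding ordinary
constraints; (iv) yields sufficient conditions for the original statement
to hold.
\end{abstract}

\section{Introduction}

Epistemic Logic Programs (ELPs) go back to Gelfond \cite{G91}. They add to
Answer Set Programming (ASP) \cite{GL91} an operator $\mathbf{K}$, where
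$\K L$ says that $L$ holds in all the answer sets under consideration. Such
a collection of answer sets is a \emph{world view}. There are several
competing definitions of world view (see \cite{FFG22} for a survey). We are
concerned with that of Kahl et al.\ \cite{K15}, known as K15.

In ASP, the Splitting Theorem of Lifschitz and Turner \cite{LT94} lets one
solve a ``bottom'' part of a program first and a ``top'' part afterwards.
For Gelfond's original semantics, Watson \cite{W00} proved an analogue under
a safety condition. Cabalar et al.\ \cite{CFF21} formulated a general
bottom-up \emph{Epistemic Splitting Property}, and showed that Gelfond's
semantics has it while K15 does not. Costantini and Formisano \cite{CF24}
then reversed the direction: the top is solved first, its requirements are
passed to the bottom, and the results are merged into \emph{candidate world
views}. Their main theorem \cite[Th.~7.1]{CF24} asserts that candidates and
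K15 world views coincide.\footnote{We refer throughout to the text and
numbering of the arXiv version of \cite{CF24}.}

The aim of this work was a simpler proof of that theorem. However,
\emph{the theorem is false as stated}: both implications fail for the
program $\{p,\ a\ar\K p,\ b\ar\K a\}$. We know of no earlier report of this.
What we prove instead is the same equivalence for a revised notion of
candidate, which:
\begin{itemize}
\item[(i)] applies to all finite ground programs and all their epistemic
splittings;
\item[(ii)] is top-down, since everything required of the bottom is
computed from the top alone;
\item[(iii)] replaces the rewriting of the bottom, and the selection of a
subset of its world view, by the addition of ordinary constraints;
\item[(iv)] gives back the original statement on a restricted class of
programs (Corollary~\ref{cor:original}).
\end{itemize}
The proof treats both directions at once, by applying ordinary splitting to
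the K15-reduct. This technique is taken from the proof by Cabalar et al.\
for Gelfond's semantics \cite[Sect.~5.1]{CFF21}. The top-down scheme is due
to Costantini and Formisano. The role of bottom answer sets that the top
cannot extend was recognized by Watson, whose safety condition excludes
them. Our addition is to describe them exactly, for K15, by constraints.

Sections~\ref{sec:asp} and~\ref{sec:elp} fix notation for ASP and ELPs, and
Section~\ref{sec:prop} recalls the two splitting properties. The
counterexamples are in Section~\ref{sec:obs}. They motivate the definitions
of Section~\ref{sec:proposal}. Section~\ref{sec:main} proves the corrected
theorem and two corollaries, and Section~\ref{sec:concl} concludes.

\section{Answer Set Programming and Answer Set Semantics}\label{sec:asp}

All programs are finite and ground. An \emph{objective literal} is an atom,
$\top$ or $\bot$, preceded by zero or more occurrences of $\mathit{not}$. We
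allow iterated negation, as in \cite{LTT99}, because the K15-reduct can
produce it. An \emph{ASP program} is a set of rules
\[ A_1\mid\dots\mid A_g\ar L_1,\dots,L_n \]
with atoms $A_i$ and objective literals $L_j$. If $g=0$, the head is written
$\bot$ and the rule is a \emph{constraint}. An \emph{interpretation} is a
set of atoms, and $\models$ is classical satisfaction.

The reduct $P^X$ of $P$ by an interpretation $X$ replaces each body literal
that begins with $\mathit{not}$ by its truth value in $X$. We call $X$ an
\emph{answer set} of $P$ if it is a minimal model of $P^X$. The set of
answer sets is $\AS(P)$, and $P$ is \emph{consistent} if
$\AS(P)\neq\emptyset$. We identify $\no\top$ with $\bot$ and $\no\bot$ with
$\top$, which does not change any reduct.

We need only one classical fact, and include its proof for completeness.

\begin{lemma}[Splitting \cite{LT94}]\label{lem:lt}
Let $P,Q$ be ASP programs, and let $U$ be a set of atoms containing every
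atom of $P$ and no head atom of $Q$. For $I\subseteq U$, let $Q_I$ be $Q$
with each atom of $U$ replaced by its truth value in $I$. Then
\[ \AS(P\cup Q)=\{I\cup J : I\in\AS(P),\ J\in\AS(Q_I)\}. \]
\end{lemma}

\begin{proof}
Answer sets of $P$ lie in $U$, and those of $Q_I$ avoid $U$. So let
$X=I\cup J$ with $I\subseteq U$ and $J\cap U=\emptyset$. Then $P^X=P^I$,
and for $J'\subseteq J$ we have $I\cup J'\models Q^X$ iff
$J'\models (Q_I)^J$.

If $I\in\AS(P)$ and $J\in\AS(Q_I)$, then $X$ is a model of $(P\cup Q)^X$.
Any model $I'\cup J'$ with $I'\subseteq I$ and $J'\subseteq J$ has $I'=I$,
and therefore $J'=J$.

Conversely, if $X\in\AS(P\cup Q)$, then $I\models P^I$ and $J$ is a minimal
model of $(Q_I)^J$. If $I'\subseteq I$ satisfies $P^I$, then $I'\cup J$ also
satisfies $Q^X$, where atoms of $U$ occur only unnegated in bodies. Hence
$I'=I$.
\end{proof}

Taking for $U$ the set of all atoms, we get, for any set $C$ of constraints,
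\begin{equation}\label{eq:constraints}
\AS(P\cup C)=\{I\in\AS(P): I\models C\}.
\end{equation}

\section{Epistemic Logic Programs}\label{sec:elp}

In an ELP, rule bodies may also contain \emph{subjective literals} $\K L$
and $\no\K L$, where $L$ is an objective literal containing an atom. A
program without them is \emph{objective}. For a non-empty set $W$ of
interpretations, $W\models L$ means that every member of $W$ satisfies $L$.
A \emph{semantics} assigns to each program some non-empty sets of
interpretations, its \emph{world views}. We require that an objective
program $P$ have $\AS(P)$ as its only world view if it is consistent, and
none otherwise.

\begin{definition}[K15 world views \cite{K15}]
The \emph{K15-reduct} $\Pi^W$ is obtained from $\Pi$ by replacing each
occurrence of $\K L$, negated or not, by $L$ if $W\models L$ and by $\bot$
otherwise. A non-empty set $W$ is a \emph{K15 world view} of $\Pi$ if
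$W=\AS(\Pi^W)$.
\end{definition}

World views are K15 world views unless we say otherwise. For instance,
$\Pi_0=\{p\mid q,\ \bot\ar\no\K p\}$ has the world view $\{\{p\}\}$, because
the corresponding reduct is $\{p\mid q,\ \bot\ar\no p\}$. Here a subjective
constraint removes an answer set. This effect was pointed out by Kahl and
Leclerc \cite{KL18}, and is defended by Shen and Eiter \cite{SE20}.

\section{Epistemic Logic Programs: Splitting Properties}\label{sec:prop}

\begin{definition}[Epistemic splitting {\cite[Def.~4]{CFF21}}]
An \emph{epistemic splitting} of $\Pi$ at a set of atoms $U$ is a partition
$\langle B,T\rangle$ of $\Pi$ such that all atoms of the \emph{bottom} $B$
are in $U$, and atoms of $U$ occur in the \emph{top} $T$ only inside
subjective literals.
\end{definition}

Given such a splitting, the \emph{interface} $F$ is the set of objective
literals $L$ whose atom is in $U$ and for which $\K L$ occurs in $T$.
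Subjective literals of $T$ whose atom is outside $U$ are \emph{local}. For
an interpretation $I$ and a non-empty set $W$ of interpretations, put
\[ F(I)=\{L\in F: I\models L\},\qquad F(W)=\{L\in F: W\models L\}. \]
For a \emph{guess} $\Phi\subseteq F$, let $T[\Phi]$ be $T$ with $\K L$
replaced by $\top$ for $L\in\Phi$ and by $\bot$ for $L\in F\setminus\Phi$.
No atom of $U$ occurs in $T[\Phi]$. Finally, let
\[ W_B\sqcup W_T=\{I\cup J: I\in W_B,\ J\in W_T\}. \]

The bottom-up property of \cite{CFF21} asks that the world views of $\Pi$ be
exactly the sets $W_B\sqcup W_T$, with $W_B$ a world view of $B$ and $W_T$ a
world view of $T[F(W_B)]$. Program $\Pi_0$ shows that K15 lacks this
property. The top-down construction of Costantini and Formisano is as
follows, in our notation.

\begin{definition}[Candidate world view
{\cite[Defs.~6.1--6.7, 6.10]{CF24}}]\label{def:cf}
\mbox{}
\begin{enumerate}
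\item Form the \emph{detached} top $T'$: for each $L\in F$, replace the body
literals $\K L$ and $\no\K L$ by fresh atoms $k_L$ and $n_L$, and add the
fact $k_L\mid n_L$.
\item Take a world view of $T'$ and group its members $X$ according to the
guess $\{L: k_L\in X\}$. Choose one group, with guess $\Phi$, and erase the
fresh atoms to obtain $W_T$.
\item The \emph{requisite set} consists of $\K L$ for $L\in\Phi$ and
$\no\K L$ for $L\in F\setminus\Phi$. Its members for which $\K L$ occurs in
a constraint of $T$ form the set $\EC$.\footnote{As in the worked examples
of \cite{CF24}, the occurrence may be negated or not. The wording of
\cite[Def.~6.5]{CF24} can also be read as requiring the same sign. Our
counterexamples hold on both readings.}
The \emph{tailored} bottom is $B$ with each $\K L\in\EC$ replaced by $L$.
\item Take a non-empty subset $W_B$ of a world view of the tailored bottom
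(the whole world view if $\EC=\emptyset$) that fulfills the requisite set,
i.e., $F(W_B)=\Phi$.
\end{enumerate}
Each set $W_B\sqcup W_T$ obtained in this way is a \emph{candidate world
view}.
\end{definition}

A semantics has the \emph{Top-down Epistemic Splitting Property} (TDESP) if
all the candidates computed under it are world views
\cite[Def.~6.11]{CF24}. For K15, the converse is asserted as well.

\begin{claim}[{\cite[Th.~7.1]{CF24}}; refuted below]\label{claim}
Given an epistemic splitting of $\Pi$, the K15 world views of $\Pi$ are
exactly its candidate world views.
\end{claim}

\section{Observations}\label{sec:obs}

Claim~\ref{claim} fails for three separate reasons. All our examples respect
the conventions of \cite[Sect.~6.1]{CF24}: subjective constraints are in
plain form, belong to the top, and have no indirect dependency on subjective
literals.

\begin{example}[Both directions fail]\label{ex:one}
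Split the following program $\Pi_1$ at $U=\{p\}$:
\[ B=\{p\},\qquad T=\{a\ar\K p,\ \ b\ar\K a\}. \]
Every K15-reduct of $\Pi_1$ has a single answer set, which contains $p$. A
world view thus satisfies $p$, hence $a$, hence $b$, and the only world view
is $\{\{p,a,b\}\}$.

The detached top is $T'=\{k_p\mid n_p,\ a\ar k_p,\ b\ar\K a\}$. Each of its
K15-reducts has the answer set $\{n_p\}$. So $\K a$ is false, and the only
world view of $T'$ is $V=\{\{k_p,a\},\{n_p\}\}$. The bottom has the single
world view $\{\{p\}\}$, which forces $\Phi=\{p\}$ and $W_T=\{\{a\}\}$. The
only candidate is therefore $\{\{p,a\}\}$.
\end{example}

The cause is that the local literal $\K a$ is evaluated before the guesses
are separated. Since $\Pi_1$ has no negation and no constraint, the example
does not depend on how those are treated. The program is also epistemically
stratified (order the atoms as $p<a<b$), so it refutes
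\cite[Cor.~7.1]{CF24}, which asserts TDESP for such programs under any
semantics. Indeed, a change of semantics does not help.

\begin{proposition}\label{prop:none}
Under any semantics with TDESP, $\{\{p,a\}\}$ is a world view of $\Pi_1$,
although it violates the rule $b\ar\K a$. Under no semantics do world views
and candidates coincide for all programs and splittings.
\end{proposition}

\begin{proof}
Assume TDESP, and split $T'$ at $\{k_p,n_p,a\}$. The bottom and the detached
top of this splitting are objective, so under every semantics the only
candidate is $V$. Thus $V$ is a world view of $T'$, and, as in
Example~\ref{ex:one}, $\{\{p,a\}\}$ is a candidate and hence a world view of
$\Pi_1$. If world views and candidates always coincide, both of these world
views are unique. But splitting $\{p,\ a\ar\K p\}$ at $\{p\}$ gives it the
world view $\{\{p,a\}\}$, and then splitting $\Pi_1$ at $\{p,a\}$ gives the
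second world view $\{\{p,a,b\}\}$.
\end{proof}

Each direction also fails for tops without local literals.

\begin{example}[A candidate that is not a world view]\label{ex:two}
Split $\Pi_2$ at $U=\{p,q\}$:
\[ B=\{p\mid q\},\qquad T=\{\bot\ar\K p,\K q\}. \]
The answer set $\{k_p,n_q\}$ of $T'$ gives $\Phi=\{p\}$,
$W_T=\{\emptyset\}$ and $\K p\in\EC$. The subset $\{\{p\}\}$ of the bottom's
world view $\{\{p\},\{q\}\}$ fulfills the requisite set, so $\{\{p\}\}$ is a
candidate. The corresponding reduct $\{p\mid q,\ \bot\ar p,\bot\}$ also has
the answer set $\{q\}$, so $\{\{p\}\}$ is not a world view.
\end{example}

Here step~4 discards an answer set that nothing in the reduct eliminates. No
other non-empty subset fulfills $\EC$, so asking for a maximal subset would
not repair the claim.

\begin{example}[A world view that is not a candidate]\label{ex:three}
Split $\Pi_3$ at $U=\{p,q,r,s\}$:
\[ B=\{p\mid q,\ \ r\ar p,\ \ s\ar\K r\},\qquad T=\{\bot\ar\no\K p\}. \]
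The set $\{\{p,r,s\}\}$ is a world view, with reduct
$\{p\mid q,\ r\ar p,\ s\ar r,\ \bot\ar\no p\}$. Tailoring leaves $B$
unchanged, since $\K p$ does not occur in it. Every K15-reduct of $B$ has
the answer set $\{q\}$, so $\K r$ is false and the only world view of $B$ is
$\{\{p,r\},\{q\}\}$. Hence $s$ occurs in no candidate.
\end{example}

Here removing $\{q\}$ changes what the bottom knows, so the removal cannot
wait until the bottom has been solved. Watson \cite[Ex.~6]{W00} describes
the same phenomenon for his notion of splitting.

These examples locate the gaps in the proof given in \cite{CF24}. It begins
by taking the two parts of a world view to be world views of the top and of
the bottom, which fails in Examples~\ref{ex:one} and~\ref{ex:three},
respectively. In the other direction, it does not check that the reduct
eliminates the discarded answer sets, which fails in Example~\ref{ex:two}.

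\section{A Revised Proposal}\label{sec:proposal}

The examples suggest three changes. The guess should be fixed before the top
is solved. An answer set of the bottom should be discarded only if the top
cannot extend it. And it should be discarded while the bottom is being
solved.

\subsection{Key Definitions}

Suppose that $\Phi$ is the set of known interface literals. For $L\in\Phi$,
the K15-reduct turns $\K L$ into $L$, which an answer set $I$ of the bottom
may falsify. Above $I$, the top therefore behaves as if the guess were
$\Phi\cap F(I)$. We forbid those $I$ for which this makes the top
inconsistent.

\begin{definition}[Top-down constraints]\label{def:c}
Let $\Phi\subseteq F$, and let $W_T$ be a non-empty set of interpretations.
The set $C(\Phi,W_T)$ has one constraint for each $\Psi\subseteq\Phi$ such
that the ASP program $T[\Psi]^{W_T}$ is inconsistent. Its body consists of
$L$ for $L\in\Psi$ and $\no L$ for $L\in\Phi\setminus\Psi$.
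\end{definition}

That body is true in $I$ exactly when $\Phi\cap F(I)=\Psi$. Thus
\begin{equation}\label{eq:c}
I\models C(\Phi,W_T)\quad\text{iff}\quad
T[\Phi\cap F(I)]^{W_T}\text{ is consistent.}
\end{equation}

\begin{definition}[Revised candidate]\label{def:revised}
A \emph{revised candidate} is a set $W_B\sqcup W_T$ such that, for some
$\Phi\subseteq F$:
\begin{itemize}
\item[(a)] $W_T$ is a world view of $T[\Phi]$;
\item[(b)] $W_B$ is a world view of $B\cup C(\Phi,W_T)$;
\item[(c)] $F(W_B)=\Phi$.
\end{itemize}
\end{definition}

Condition (c) is the requisite-set condition of \cite{CF24}. The pairs
$(\Phi,W_T)$ in (a) and their constraints depend only on $T$ and $U$, so
they can be computed once and used with any bottom.

\subsection{The Examples Revisited}

For $\Pi_1$ and $\Phi=\{p\}$, the program $T[\Phi]=\{a\ar\top,\ b\ar\K a\}$
has the world view $\{\{a,b\}\}$. There are no top-down constraints, and we
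obtain $\{\{p,a,b\}\}$.

For $\Pi_2$ and $\Phi=\{p\}$, both $T[\{p\}]$ and $T[\emptyset]$ are
consistent, so again there are no top-down constraints. The bottom keeps its
world view $\{\{p\},\{q\}\}$, and (c) rejects the guess.

For $\Pi_3$ and $\Phi=\{p\}$, we have $W_T=\{\emptyset\}$, and
$T[\emptyset]$ is inconsistent. The constraint $\bot\ar\no p$ is added to
the bottom, which then has the world view $\{\{p,r,s\}\}$.

\section{Main Result}\label{sec:main}

We now prove the corrected form of Claim~\ref{claim}. Local literals are
allowed, and none of the conventions on constraints made in \cite{CF24} is
needed.

\begin{theorem}[Top-down splitting for K15]\label{thm:main}
Let $\langle B,T\rangle$ be any epistemic splitting of a finite ground ELP
$\Pi$. Then $W$ is a K15 world view of $\Pi$ if and only if it is a revised
candidate.
\end{theorem}

\begin{proof}
Either condition implies $W\neq\emptyset$. Put
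\[ W_B=\{X\cap U: X\in W\},\quad W_T=\{X\setminus U: X\in W\},\quad
\Phi=F(W_B),\quad C=C(\Phi,W_T). \]
In Definition~\ref{def:revised}, the program in (b) has only atoms of $U$
and the program in (a) has none. So these sets are the only possible
witnesses for $W$, and $W$ is a revised candidate iff they satisfy (a), (b)
and $W=W_B\sqcup W_T$.

Each $\K L$ mentions a single atom, so its value in $W$ is its value in
$W_B$ or in $W_T$, according to whether that atom is in $U$. In particular
$\Pi^W=B^{W_B}\cup T^W$. For $I\subseteq U$ and $L\in F$, passing from $T$
to $(T^W)_I$ turns $\K L$ into $\top$ if $L\in\Phi$ and $I\models L$, and
into $\bot$ otherwise. Hence $(T^W)_I=T[\Phi\cap F(I)]^{W_T}$, and
Lemma~\ref{lem:lt} gives
\begin{equation}\label{eq:key}
\AS(\Pi^W)=\bigl\{I\cup J:\ I\in\AS(B^{W_B}),\
J\in\AS\bigl(T[\Phi\cap F(I)]^{W_T}\bigr)\bigr\}.
\end{equation}
By \eqref{eq:c}, such a $J$ exists exactly when $I\models C$. So, by
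\eqref{eq:constraints},
\[ \{X\cap U: X\in\AS(\Pi^W)\}=\AS(B^{W_B}\cup C). \]
If $W$ is a world view, this reads $W_B=\AS(B^{W_B}\cup C)$, which is (b).
Both sides of the theorem thus imply (b), and we may assume it.

The sets $I$ that contribute to \eqref{eq:key} are then exactly the members
of $W_B$. Each of them satisfies $\Phi\subseteq F(I)$, so \eqref{eq:key}
becomes
\[ \AS(\Pi^W)=W_B\sqcup\AS\bigl(T[\Phi]^{W_T}\bigr). \]
If this set equals $W$, deleting the atoms of $U$ gives
$W_T=\AS(T[\Phi]^{W_T})$, which is (a), and hence $W=W_B\sqcup W_T$.
Conversely, (a) and $W=W_B\sqcup W_T$ make this set equal to $W$.
\end{proof}

For many tops the constraints take a simple form. Say that $T$
\emph{demands} $S\subseteq F$ if, for every $\Psi\subseteq F$ and every
non-empty set $V$ of interpretations, $T[\Psi]^V$ is consistent exactly when
$S\subseteq\Psi$. For example, let $T$ consist of the constraints
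$\bot\ar\no\K L$ for $L\in S$, and of rules with non-empty heads in which no
atom outside $U$ is in the scope of $\mathit{not}$. Then $T$ demands $S$,
because the latter rules reduce to a positive program without constraints,
which is consistent.

\begin{corollary}\label{cor:demand}
If $T$ demands $S$, the K15 world views of $\Pi$ are exactly the sets
$W_B\sqcup W_T$ where $W_B$ is a world view of
$B\cup\{\bot\ar\no L: L\in S\}$ and $W_T$ is a world view of $T[F(W_B)]$. In
particular, the bottom-up property holds for every splitting whose top
demands $\emptyset$.
\end{corollary}

\begin{proof}
If $W_T$ is a world view of $T[\Phi]$, then $T[\Phi]^{W_T}$ is consistent,
so $S\subseteq\Phi$. By \eqref{eq:c}, $I\models C(\Phi,W_T)$ iff
$S\subseteq F(I)$. By \eqref{eq:constraints}, we may therefore replace
$C(\Phi,W_T)$ by $\{\bot\ar\no L: L\in S\}$ in (b). Now apply
Theorem~\ref{thm:main}.
\end{proof}

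Demanding $\emptyset$ plays the role of Watson's safety condition. We can
also recover part of the original statement.

\begin{corollary}\label{cor:original}
Let $S$ be the set of $L\in F$ such that $\K L$ occurs in a constraint of
$T$. Suppose that $T$ has no local literals and demands $S$.
\begin{itemize}
\item[(i)] If $S=\emptyset$, Claim~\ref{claim} holds for this splitting.
\item[(ii)] If $B$ is objective, Claim~\ref{claim} holds for this splitting
provided that, in step~4 of Definition~\ref{def:cf}, $W_B$ is required to be
the largest subset that fulfills $\EC$.
\end{itemize}
\end{corollary}

\begin{proof}
The programs $T'$ and $T[\Phi]$ are objective. Apply Lemma~\ref{lem:lt} to
$T'$, with the facts $k_L\mid n_L$ as $P$. It shows that step~2 produces
exactly the pairs with $W_T=\AS(T[\Phi])\neq\emptyset$, that is, those where
$W_T$ is a world view of $T[\Phi]$. For these, $S\subseteq\Phi$, so
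$\EC=\{\K L: L\in S\}$. In both cases tailoring leaves $B$ unchanged.

In case (i), step~4 selects a world view of $B$. In case (ii), it selects
$\{I\in\AS(B): S\subseteq F(I)\}$ if this set is non-empty. Either way, the
sets $W_B$ it admits are the world views of
$B\cup\{\bot\ar\no L: L\in S\}$ with $F(W_B)=\Phi$.
Corollary~\ref{cor:demand} concludes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The candidate world views of \cite{CF24} do not in general coincide with the
world views of K15, or of any other semantics that extends ASP. The idea
behind them is nevertheless sound for K15. The top can be solved first, and
its effect on the bottom is described exactly by a guess and a set of
ordinary constraints. With that definition, the equivalence follows from the
single identity~\eqref{eq:key}.

We make no claim about efficiency. Both constructions range over up to
$2^{|F|}$ guesses, and computing $C(\Phi,W_T)$ directly from
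Definition~\ref{def:c} takes up to $2^{|\Phi|}$ consistency tests.
Corollary~\ref{cor:demand} gives one class of tops for which these tests are
unnecessary, and it would be useful to identify larger ones.

\end{document}
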